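# Fair Repeated Bilateral Trade: A Short Proof of the Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit repeated bilateral trade when each trade is scored by a Hölder mean, of nonpositive order, of the two traders' gains. Bachoc, Colomboni, and Kaufmann showed that, for independent valuations, the sample complexity is $\widetilde\Theta(\varepsilon^{-2})$ and the regret is $\widetilde\Theta(T^{2/3})$, uniformly over this Rawls-to-Nash family. Their upper bound analyzes dependent double sums weighted by a singular kernel. We give a short proof of the whole characterization, with better constants and no kernel. For the upper bounds, we fit one distribution to each side of the market and choose the best price for the fitted market. Hoeffding's inequality and a summation by parts then handle all fairness levels at once. For the lower bounds, a deterministic buyer and a three-point seller suffice.

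**Keywords:** bilateral trade, fairness, pure exploration, regret minimization, minimum-distance estimation

## 1 Introduction

In repeated bilateral trade, a platform meets a stream of seller–buyer pairs and offers each pair a price. It never sees their valuations, only whether each of them accepts. The classical objective is the total surplus, which ignores how the surplus is shared.

Bachoc, Colomboni, and Kaufmann [1], henceforth BCK, derived from axioms a family of objectives that reward balanced shares, ranging from the minimum of the two gains to their geometric mean. Their main result determines the optimal learning rates for the entire family, up to logarithmic factors.

In this paper, we prove that result from elementary properties of the score: it is nondecreasing and concave in each gain, and it lies between the minimum and the geometric mean.

### 1.1 Problem Formulation

In round $t$, the learner posts $P_t\in[0,1]$ to a seller and a buyer with valuations $S_t,B_t\in[0,1]$, and sees
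$$Y_t=\mathbb I\{S_t\le P_t\},\qquad Z_t=\mathbb I\{P_t\le B_t\}.$$
The price may depend on earlier feedback and on independent random seeds.

#### 1.1.1 Fair-Gain Objectives

Let $M_{-\infty}(x,y)=\min(x,y)$ and $M_0(x,y)=\sqrt{xy}$. For $-\infty<\lambda<0$, let $M_\lambda(x,y)=((x^\lambda+y^\lambda)/2)^{1/\lambda}$, with value $0$ if $xy=0$. The power-mean inequality gives
$$\min(x,y)\le M_\lambda(x,y)\le\sqrt{xy}\le\frac{x+y}2.\tag{1}$$
The reward at fairness level $\lambda\in[-\infty,0]$ is
$$\mathrm{gft}_\lambda(p,s,b)=M_\lambda\big((p-s)_+,(b-p)_+\big)\in[0,1/2].$$

#### 1.1.2 Valuation Model

An *instance* is an arbitrary pair of laws $(\mu,\nu)$ on $[0,1]$, unknown to the learner. The pairs $(S,B),(S_1,B_1),(S_2,B_2),\dots$ are i.i.d. with law $\mu\otimes\nu$. We write
$$G_\lambda(p;\mu,\nu)=\mathbb E[\mathrm{gft}_\lambda(p,S,B)].$$
For the true instance we shorten this to $G_\lambda(p)$. This function is continuous, and $G^\star_\lambda$ denotes its maximum. The *error* of a price $p$ is $G_\lambda^\star-G_\lambda(p)$.

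#### 1.1.3 Learning Objectives

**Pure exploration.** The learner stops at a stopping time $\tau$ and recommends a price $\widehat p_\lambda$. It is *$(\varepsilon,\delta)$-PAC at level $\lambda$* if, on every instance, the error of $\widehat p_\lambda$ is at most $\varepsilon$ with probability at least $1-\delta$. It is *uniformly* $(\varepsilon,\delta)$-PAC if a single run yields recommendations for all $\lambda\in[-\infty,0]$ that, with probability at least $1-\delta$, all have error at most $\varepsilon$.

**Regret minimization.** The regret at horizon $T$ is $R_\lambda(T)=\mathbb E\sum_{t=1}^T\big(G^\star_\lambda-G_\lambda(P_t)\big)$.

### 1.2 Our Contributions

BCK's characterization consists of their Theorems 5–9. We obtain each of the five guarantees under the same assumptions.

| Guarantee | BCK | This paper |
|---|---|---|
| Error after $n$ rounds, in units of $(1+\ln n)\sqrt{\ln(2n/\delta)/n}$ | $77$, for one $\lambda$ | $10$, for all $\lambda$ at once (Theorem 3) |
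| Uniform PAC budget | $\frac{864000}{\varepsilon^2}\ln^3\frac{864000}{\varepsilon^4\delta}$ | $\frac{1100}{\varepsilon^2}\ln^3\frac{1100}{\varepsilon^2\delta}$ (Theorem 4) |
| PAC lower bound, in units of $\varepsilon^{-2}\ln\frac1{4\delta}$ | about $8.9\cdot10^{-10}$ | $10^{-9}$, for a wider range of $\varepsilon$ (Theorem 6) |
| Regret upper bound | $128\,T^{2/3}\ln T+3$ | $16\,T^{2/3}\ln T+1$ (Theorem 7) |
| Regret lower bound | $10^{-6}T^{2/3}$, for $T\ge19$ | $10^{-5}T^{2/3}$, for $T\ge1$ (Theorem 8) |

- *One Fit for All Fairness Levels.* We keep BCK's exploration procedure and replace their two estimators by one plug-in rule. The upper bounds are proved in Appendices A and B.
- *Simpler Hard Instances.* Both lower bounds come from one three-point construction, verified in Appendix C.
- *Two Complements.* Appendix D removes the logarithmic gaps for every fixed $\lambda<0$. Appendix E gives a short proof of BCK's three upper bounds for their own recommenders. Neither is needed for the table.

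The results in the table rely only on the inequalities of Hoeffding and Bretagnolle–Huber and on elementary facts. We do not revisit BCK's axiomatization or their impossibility result for dependent valuations, which are separate from the rates.

### 1.3 Techniques and Challenges

BCK write $G_\lambda$ as a double integral against $\partial_x\partial_yM_\lambda$. This kernel is unbounded, and it collapses onto a line as $\lambda\to-\infty$. Their proof therefore uses a truncation, pointwise kernel inequalities, separate diagonal and off-diagonal estimates, and a second estimator for very negative $\lambda$. A grid of fairness levels then gives uniformity.

We avoid these steps by making our estimates *probability distributions*. The true market can then be turned into the fitted one by replacing one side at a time. While the seller is replaced, the buyer is merely averaged over. So it is enough to compare expectations of a concave function of one variable, and no mixed derivative appears.

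BCK observe that estimating the marginals pointwise would be too expensive, but pointwise accuracy is not needed. A concave function has nonincreasing increments, so summation by parts involves only the cdf errors summed over intervals. One bit per price controls all such sums, on an event that does not depend on $\lambda$.

The lower bounds need an instance with two tied optimal prices that react differently to a small perturbation. BCK obtain the tie from a symmetric market with four atoms per side, and then localize and compare the peaks atom by atom. We obtain it from the intermediate value theorem, and compare the two reactions using only (1) and concavity.

### 1.4 Related Work

Regret minimization in bilateral trade originates with Cesa-Bianchi et al. [4]. Bachoc et al. [2] introduced the objective $\lambda=-\infty$ and proved $\widetilde\Theta(T^{2/3})$ regret by posting each price of a grid once. Their lower bound uses a buyer with valuation $1$ and moves mass between two seller atoms. Our construction adds a third atom to theirs, in order to create the two-peak structure used by BCK. The recent paper [3] extends the kernel method to $\lambda\in(0,1]$ under bounded densities. We know of no proof of the rates for all $\lambda\in[-\infty,0]$ other than BCK's.

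On the technical side, our fit uses the multiresolution norm of nonparametric regression, due to Nemirovski [10]; see also Davies and Kovac [5]. The closest use is by Yang and Barber [12], who bound the noise in this norm by the same union bound and apply it to monotone signals. The triangle-inequality analysis of minimum-distance estimates is classical [6]. Replacing the factors of a product measure one at a time is the usual hybrid argument, and our change of measure is standard in pure exploration [8]. Our contribution is to show that these tools suffice for the Rawls-to-Nash family.

## 2 The Concave Transfer Lemma

Call $\varphi\colon[0,1]\to[0,1]$ *admissible* if it is nondecreasing, concave, and satisfies $\varphi(x)\le\sqrt x$.

**Lemma 1 (Concave Sections).** *For all $\lambda\in[-\infty,0]$ and $y\in[0,1]$, the function $M_\lambda(\cdot,y)=M_\lambda(y,\cdot)$ is admissible. Every admissible $\varphi$ satisfies, for $0<h\le x\le1$,*
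$$0\le\varphi(x)-\varphi(x-h)\le\frac hx\,\varphi(x)\le\frac h{\sqrt x}\le\sqrt h.\tag{2}$$
*In particular, if $p-s$ and $b-p$ each change by at most $2/n$, then $\mathrm{gft}_\lambda(p,s,b)$ changes by at most $3/\sqrt n$.*

Let $\Gamma=\{0,1/n,\dots,1\}$. We encode a law $\pi$ on $\Gamma$ by the vector
$$F^\pi=\big(\pi([0,t/n))\big)_{t=1}^n .$$
Every nondecreasing vector in $[0,1]^n$ encodes exactly one such law. For $e\in\mathbb R^n$, define the norm
$$\|e\|=\max_{I}\frac1{\sqrt{|I|}}\Big|\sum_{t\in I}e_t\Big|,$$
where $I$ ranges over the nonempty intervals of $\{1,\dots,n\}$.

**Lemma 2 (Concave Transfer Lemma).** *Let $X,X'$ have laws $\pi,\pi'$ on $\Gamma$. For every $p\in\Gamma$ and every admissible $\varphi$,*
$$\big|\mathbb E\,\varphi((p-X)_+)-\mathbb E\,\varphi((p-X')_+)\big|\le\frac{1+\ln n}{\sqrt n}\,\|F^\pi-F^{\pi'}\|.$$
*The same bound holds with $(X-p)_+$ and $(X'-p)_+$ in place of $(p-X)_+$ and $(p-X')_+$.*

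Both lemmas are proved in Appendix A.

## 3 A Universal Plug-In Procedure

### 3.1 Estimators

> **Algorithm 1: Explore and Fit.** Input: a budget $n$.
>
> 1. For $t=1,\dots,n$, post a price $P_t\in[(t-1)/n,\,t/n]$. Record $Y=(Y_t)_{t\le n}$ and $Z=(Z_t)_{t\le n}$.
> 2. Choose laws $\widehat\mu,\widehat\nu$ on $\Gamma$ minimizing $\|F^{\widehat\mu}-Y\|$ and $\|F^{\widehat\nu}-(\mathbf 1-Z)\|$.
> 3. For any queried $\lambda$, return $\widehat p_\lambda\in\operatorname{argmax}_{p\in\Gamma}G_\lambda(p;\widehat\mu,\widehat\nu)$.

The prices in step 1 are chosen before the interaction, independently of the valuations. They may be uniform in their cells, as in BCK, or simply $P_t=t/n$. The minimizers in step 2 exist by compactness. Ties are broken by any fixed rule.

### 3.2 Optimization Error Bound

**Theorem 3 (Simultaneous Optimization Error Bound).** *Let $n\ge4$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
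$$\sup_{\lambda\in[-\infty,0]}\big(G^\star_\lambda-G_\lambda(\widehat p_\lambda)\big)\le\rho(n,\delta):=10(1+\ln n)\sqrt{\frac{\ln(2n/\delta)}n}.$$

**Proof Sketch.** The vectors $Y$ and $\mathbf 1-Z$ are unbiased for the cdfs of rounded valuations. Hoeffding's inequality places the fitted cdfs close to these in $\|\cdot\|$, and Lemma 2 is applied once to each side. The full proof is in Appendix B. ∎

### 3.3 Uniform PAC Guarantees

Since Theorem 3 already covers all levels, it only remains to solve $\rho(n,\delta)\le\varepsilon$, which we do in Appendix B.

**Theorem 4 (Uniform PAC Upper Bound).** *For $\varepsilon,\delta\in(0,1)$, Algorithm 1 is uniformly $(\varepsilon,\delta)$-PAC whenever*
$$n\ge\frac{1100}{\varepsilon^2}\Big(\ln\frac{1100}{\varepsilon^2\delta}\Big)^3.$$

### 3.4 PAC Lower Bound

Given two instances labelled $+$ and $-$, let $\Delta_\pm(p)$ be the error of $p$ in each. Let $K(p)$ be the Kullback–Leibler divergence of the law of the feedback at price $p$ under $+$ from its law under $-$.

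**Lemma 5 (Hard Instances).** *For every $\lambda\in[-\infty,0]$ and $\eta\in(0,1/4]$, there are two instances such that, for all $p\in[0,1]$,*
$$\Delta_+(p)+\Delta_-(p)>\frac\eta{2000},\qquad K(p)\le32\eta^2\min\{1,\,8\Delta_+(p)\}.$$

The first inequality says that no price is good for both instances. The second says that each round reveals little, and reveals it only at a cost in regret.

**Theorem 6 (PAC Lower Bound).** *Let $\lambda\in[-\infty,0]$, $0<\varepsilon\le1/16000$, and $0<\delta<1/4$. For every algorithm that stops almost surely and is $(\varepsilon,\delta)$-PAC at level $\lambda$, there is an instance on which*
$$\mathbb E[\tau]\ge\frac{10^{-9}}{\varepsilon^2}\ln\frac1{4\delta}.$$

**Proof Sketch.** With $\eta=4000\varepsilon$, the recommendation must distinguish the two instances of Lemma 5. The lemma and the theorem are proved in Appendix C. ∎

## 4 Regret Guarantees

**Theorem 7 (Regret Upper Bound).** *Let $\lambda\in[-\infty,0]$ and $T\ge4$. Run Algorithm 1 with $n=\min\{T,\lceil12T^{2/3}\ln T\rceil\}$, and post $\widehat p_\lambda$ in all remaining rounds. On every instance,*
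$$R_\lambda(T)\le16\,T^{2/3}\ln T+1.$$

**Proof Sketch.** Apply Theorem 3 with $\delta=1/T$. The calculation is in Appendix B. ∎

**Theorem 8 (Regret Lower Bound).** *For every $\lambda\in[-\infty,0]$, every $T\ge1$, and every randomized strategy, there is an instance on which $R_\lambda(T)\ge10^{-5}\,T^{2/3}$.*

**Proof Sketch.** By Lemma 5 with $\eta=T^{-1/3}/4$, a strategy with small regret gathers too little information to tell the two instances apart. The full proof is in Appendix C. ∎

## 5 Computational Costs

Each fit in Algorithm 1 is a linear program with $n+1$ variables and $O(n^2)$ constraints, solved once for all $\lambda$. A recommendation then takes $O(n^3)$ operations by direct summation, as in BCK.

The linear program can be replaced by least-squares isotonic regression, denoted $\mathrm{iso}$, which takes linear time. Indeed, Yang and Barber [12, Lemma 2] prove that $\|\mathrm{iso}(u)-\mathrm{iso}(v)\|\le\|u-v\|$ for all $u,v\in\mathbb R^n$. This yields (5) below, which is the only property of the fitted laws used in Theorem 3.

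## 6 Further Directions

Appendix D gives rates that are tight up to a factor of order $2^{-1/\lambda}$, which diverges as $\lambda\uparrow0$. We do not know whether an extra logarithm is necessary at the Nash endpoint. It would also be interesting to see whether a fitted-market argument shortens the analysis of positive orders in [3], where the reward is discontinuous in the price.

## Appendix A. Proof of the Concave Transfer Lemma

**Proof of Lemma 1.** Admissibility is clear if $\lambda=-\infty$ or $y=0$. For finite $\lambda$ and $x,y>0$,
$$\partial_xM_\lambda(x,y)=\tfrac12M_\lambda(1,y/x)^{1-\lambda}\ge0.\tag{3}$$
By symmetry, $M_\lambda$ is nondecreasing in both arguments. Hence the right-hand side of (3) is nonincreasing in $x$, which gives concavity. The bound by $\sqrt x$ and continuity at $x=0$ follow from (1).

An admissible $\varphi$ is concave with $\varphi(0)=0$, so $\varphi(x-h)\ge(1-h/x)\varphi(x)$. This gives (2). For the last claim, apply (2) to each argument of $M_\lambda$ in turn, and use $2\sqrt{2/n}\le3/\sqrt n$. ∎

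**Proof of Lemma 2.** Let $p=k/n$, $e=F^\pi-F^{\pi'}$, and $d_j=\varphi(j/n)-\varphi((j-1)/n)$. The $d_j$ are nonnegative and nonincreasing, and $d_j\le1/\sqrt{jn}$ by (2). For $x\in\Gamma$, telescoping gives
$$\varphi((p-x)_+)=\sum_{j=1}^kd_j\,\mathbb I\Big\{x<\frac{k+1-j}n\Big\},\qquad\varphi((x-p)_+)=\sum_{j=1}^{n-k}d_j\,\mathbb I\Big\{x\ge\frac{k+j}n\Big\}.$$
So the two differences of expectations are $\sum_{j\le k}d_je_{k+1-j}$ and $-\sum_{j\le n-k}d_je_{k+j}$.

Each has the form $\sum_{j=1}^md_ju_j$ with $m\le n$, where the partial sums $U_j=u_1+\dots+u_j$ satisfy $|U_j|\le\|e\|\sqrt j$. Reset $d_{m+1}$ to $0$, sum by parts, and then reverse the summation by parts:
$$\Big|\sum_{j=1}^md_ju_j\Big|=\Big|\sum_{j=1}^m(d_j-d_{j+1})U_j\Big|\le\|e\|\sum_{j=1}^m(d_j-d_{j+1})\sqrt j=\|e\|\sum_{j=1}^md_j\big(\sqrt j-\sqrt{j-1}\big).$$
The $j$-th term of the last sum is at most $1/(j\sqrt n)$, and $\sum_{j\le n}1/j\le1+\ln n$. ∎

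## Appendix B. Proofs of the Upper Bounds

We use Hoeffding's inequality [7]: a sum of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/m}$.

**Proof of Theorem 3.** Condition on the prices $P_1\le\dots\le P_n$. Put $L=\ln(2n/\delta)$ and $\xi=(1+\ln n)\sqrt{L/n}$.

*Step 1: rounding.* Let $\bar\mu,\bar\nu$ be the laws on $\Gamma$ of
$$\bar S=\tfrac1n\#\{t:P_t<S\},\qquad\bar B=\tfrac1n\#\{t:P_t\le B\}.$$
These variables are independent. Since there is one price per cell, $|\bar S-S|\le1/n$ and $|\bar B-B|\le1/n$. Lemma 1 therefore gives
$$|G_\lambda(p)-G_\lambda(q;\bar\mu,\bar\nu)|\le3/\sqrt n\qquad\text{whenever }|p-q|\le1/n.\tag{4}$$
Moreover, $S\le P_t$ if and only if $\bar S<t/n$, and $B<P_t$ if and only if $\bar B<t/n$. Thus $\mathbb EY=F^{\bar\mu}$ and $\mathbb E[\mathbf 1-Z]=F^{\bar\nu}$.

*Step 2: the good event.* Each of $Y$ and $\mathbf 1-Z$ has independent coordinates. Its sum over an interval $I$ deviates from the mean by more than $\sqrt{|I|L}$ with probability at most $2e^{-2L}=\delta^2/(2n^2)$. There are two vectors and at most $n^2$ intervals. So, with probability at least $1-\delta$,
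$$\|F^{\bar\mu}-Y\|\le\sqrt L,\qquad\|F^{\bar\nu}-(\mathbf 1-Z)\|\le\sqrt L.$$
The fitted laws are at least as close to the data as $\bar\mu$ and $\bar\nu$. By the triangle inequality,
$$\|F^{\widehat\mu}-F^{\bar\mu}\|\le2\sqrt L,\qquad\|F^{\widehat\nu}-F^{\bar\nu}\|\le2\sqrt L.\tag{5}$$
The rest of the proof is deterministic and holds for every $\lambda$.

*Step 3: replacing one side at a time.* Fix $p\in\Gamma$. For each $b$, we have $\mathrm{gft}_\lambda(p,s,b)=\varphi((p-s)_+)$ with the admissible function $\varphi=M_\lambda(\cdot,(b-p)_+)$. Apply Lemma 2 and (5), and average over $b\sim\widehat\nu$:
$$|G_\lambda(p;\widehat\mu,\widehat\nu)-G_\lambda(p;\bar\mu,\widehat\nu)|\le2\xi.$$
Next fix $s$, apply the second form of Lemma 2 to the buyer, and average over $s\sim\bar\mu$. This replaces $\widehat\nu$ by $\bar\nu$ at the same cost. Hence
$$|G_\lambda(p;\widehat\mu,\widehat\nu)-G_\lambda(p;\bar\mu,\bar\nu)|\le4\xi\qquad\text{for all }p\in\Gamma.\tag{6}$$

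*Step 4: conclusion.* Let $q\in\Gamma$ be within $1/n$ of a maximizer of $G_\lambda$. By (4), (6), and the choice of $\widehat p_\lambda$,
$$G^\star_\lambda-\frac3{\sqrt n}-4\xi\le G_\lambda(q;\widehat\mu,\widehat\nu)\le G_\lambda(\widehat p_\lambda;\widehat\mu,\widehat\nu)\le G_\lambda(\widehat p_\lambda)+\frac3{\sqrt n}+4\xi.$$
The error is thus at most $6/\sqrt n+8\xi$. This is at most $10\xi$, because $\xi\sqrt n\ge(1+\ln4)\sqrt{\ln8}>3$. ∎

**Proof of Theorem 4.** Let $A=\ln(1100/(\varepsilon^2\delta))\ge7$ and $n_0=1100A^3/\varepsilon^2$. We have $\rho(n,\delta)^2\le100\ln^3(3n/\delta)/n$, and the right-hand side decreases for $n\ge n_0$. Since $3A^3\le e^A$ for $A\ge7$,
$$\ln(3n_0/\delta)=A+\ln(3A^3)\le2A.$$
So $\rho(n,\delta)^2\le800A^3/n_0\le\varepsilon^2$ for all $n\ge n_0$. ∎

**Proof of Theorem 7.** Each round costs at most $1/2$, so exploration costs at most $6T^{2/3}\ln T+1/2$. If $n=T$, we are done. Otherwise $12T^{2/3}\ln T\le n\le T$, which implies
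$$\rho(n,1/T)\le20\ln T\,\sqrt{\frac{3\ln T}n}\le10\,T^{-1/3}\ln T.\tag{7}$$
By Theorem 3, the remaining rounds cost at most $10T^{2/3}\ln T+1/2$ in expectation. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The Hard Instances

**Proof of Lemma 5.** Let $B\equiv1$, $a=1/9$, and $c=36/37$. For $w\in[0,1]$ and $|\theta|\le1/4$, let $S$ take the values $0,a,c$ with respective probabilities
$$w(\tfrac34+\theta),\qquad w(\tfrac14-\theta),\qquad1-w.$$
Put
$$g_s(p)=\mathrm{gft}_\lambda(p,s,1),\qquad D=g_0-g_a,\qquad f=\tfrac34g_0+\tfrac14g_a=g_a+\tfrac34D.$$
The expected reward is
$$G^\theta=G^0+w\theta D,\qquad\text{where }G^0=wf+(1-w)g_c.$$
The function $g_s$ vanishes on $[0,s]$. By (1), we have $g_s\le(1-s)/2$ and $f(1/2)\ge1/2-a/4$.

*Step 1: creating a tie.* The quantity $\max_{[0,c]}G^0-\max_{[c,1]}G^0$ is continuous in $w$. It is negative at $w=0$. It is positive at $w=1$, because $f\le\sqrt{1-c}<1/6<f(1/2)$ on $[c,1]$. Fix $w\in(0,1)$ at which it vanishes. Then $G^0$ has global maximizers $p_1\in[0,c]$ and $p_2\in[c,1]$.

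At the price $(1+c)/2$, both traders always gain at least $(1-c)/2$. Hence
$$\frac w2\ge wf(p_1)=G^0(p_1)\ge\frac{1-c}2,$$
so $w\ge1/37$. The two instances use this $w$ and $\theta=\pm\eta$.

*Step 2: separation.* The price $p_1$ maximizes $f$ on $[0,c]$, so
$$\frac{1-a}2+\frac34D(p_1)\ge f(p_1)\ge f(1/2)\ge\frac12-\frac a4.$$
Thus $D(p_1)\ge a/3$. On the other hand, (2) applied to $M_\lambda(\cdot,1-p_2)$, followed by (1), gives
$$D(p_2)\le\frac a{p_2}\,g_0(p_2)\le a\sqrt{\frac{1-p_2}{p_2}}\le\frac a6.$$
Since $G^\eta+G^{-\eta}=2G^0$, every price $p$ satisfies
$$\Delta_+(p)+\Delta_-(p)\ge G^\eta(p_1)+G^{-\eta}(p_2)-2G^0(p)\ge w\eta\big(D(p_1)-D(p_2)\big)\ge\frac{w\eta}{54}>\frac\eta{2000}.$$

*Step 3: information.* The buyer always accepts. If $p\ge a$, the seller's acceptance probability does not depend on $\theta$, so $K(p)=0$.

If $p<a$, the acceptance probabilities are $u=w(3/4+\eta)$ and $v=w(3/4-\eta)$. Using $\ln z\le z-1$, $v\ge w/2$, and $1-v\ge1/4$, we get
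$$K(p)\le\frac{(u-v)^2}{v(1-v)}\le32w\eta^2.$$
For such a price, $G^\eta(p)=u\,g_0(p)\le u\sqrt a=u/3$, whereas $G^\eta(1/2)\ge u/2$. Hence $\Delta_+(p)\ge u/6\ge w/8$, and so $w\le\min\{1,8\Delta_+(p)\}$. ∎

### C.2 The Testing Argument

The Bretagnolle–Huber inequality [11, Lemma 2.6] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all probability measures $P,Q$ and every event $E$.

Apply it to the laws, under the two instances above, of the learner's seeds and the feedback up to a stopping time $\tau$. Assume that $\tau$ is almost surely finite under both instances and that $\mathbb E_+\tau<\infty$. The log-likelihood ratio is $\sum_t\mathbb I\{t\le\tau\}\ell_t$, where $\ell_t$ is the log-likelihood ratio of $Y_t$ at price $P_t$. The $\ell_t$ are uniformly bounded, since $u,v\in(0,1)$. Given the seeds and the earlier feedback, the event $\{t\le\tau\}$ is determined, and $\ell_t$ has mean $K(P_t)$ under $+$. By Fubini's theorem, the divergence equals $\mathbb E_+\sum_{t\le\tau}K(P_t)$. Therefore, for every event $E$ determined by the seeds and the stopped feedback,
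$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12\exp\Big(-\mathbb E_+\sum_{t\le\tau}K(P_t)\Big).\tag{8}$$

**Proof of Theorem 6.** Take $\eta=4000\varepsilon\le1/4$. We may assume $\mathbb E_+\tau<\infty$. Let $E=\{\Delta_+(\widehat p_\lambda)>\varepsilon\}$. On $E^c$, Lemma 5 gives $\Delta_-(\widehat p_\lambda)>\varepsilon$. So both probabilities in (8) are at most $\delta$, and
$$2\delta\ge\tfrac12\exp\big(-32\eta^2\,\mathbb E_+\tau\big).$$
The claim follows because $32\eta^2\le10^9\varepsilon^2$. ∎

**Proof of Theorem 8.** Take $\eta=T^{-1/3}/4$ and $\tau=T$, and let $R$ be the larger of the two regrets. Let
$$E=\Big\{\sum_{t\le T}\Delta_+(P_t)\ge\eta T/4000\Big\}.$$
By Lemma 5, $\sum_{t\le T}\Delta_-(P_t)\ge\eta T/4000$ on $E^c$, and $\mathbb E_+\sum_{t\le T}K(P_t)\le256\eta^2R$. Hence (8) gives
$$2R\ge\frac{\eta T}{4000}\big(\mathbb P_+(E)+\mathbb P_-(E^c)\big)\ge\frac{\eta T}{8000}\,e^{-256\eta^2R}.$$
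With $r=R/T^{2/3}$, this reads $re^{16r}\ge1/64000$, which forces $r\ge10^{-5}$. ∎

This completes the proof of the characterization. The remaining two appendices are complements.

## Appendix D. Removing the Logarithms for Negative Orders

**Proposition 9 (Tight Rates for $\lambda<0$).** *Run Algorithm 1 with the norm $\|e\|_*=\max_I|\sum_{t\in I}e_t|$. Let $\lambda\in[-\infty,0)$ and $\kappa=2^{-1/\lambda}$, with $\kappa=1$ at $\lambda=-\infty$. For every $\delta\in(0,1)$, the error is at most $17\kappa\sqrt{\ln(4/\delta)/n}$ with probability at least $1-\delta$. Committing after $n=\lceil T^{2/3}\rceil$ rounds gives $R_\lambda(T)\le28\kappa T^{2/3}$.*

**Proof.** Dropping a summand in the definition of $M_\lambda$ shows that
$$M_\lambda(x,y)\le\kappa\min(x,y).\tag{9}$$
For the sections of $M_\lambda$, the summation by parts in Lemma 2 therefore gives the bound $d_1\|e\|_*\le\kappa\|e\|_*/n$.

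Hoeffding's bound also holds for the largest deviation among the partial sums [7], and an interval sum is a difference of two partial sums. So, with probability at least $1-\delta$, both data vectors are within $\sqrt{2n\ln(4/\delta)}$ of their means in $\|\cdot\|_*$. The proof of Theorem 3 now applies with $\xi=\kappa\sqrt{2\ln(4/\delta)/n}$. It bounds the error by
$$6/\sqrt n+8\xi\le17\kappa\sqrt{\ln(4/\delta)/n}.$$

The algorithm does not depend on $\delta$. Integrating over $\delta\in(0,1)$ and using Jensen's inequality bounds the expected error by $17\kappa\sqrt{(1+\ln4)/n}\le27\kappa/\sqrt n$. The regret is then at most $n/2+27\kappa T/\sqrt n\le28\kappa T^{2/3}$. ∎

## Appendix E. The Kernel Recommenders

BCK state their upper bounds for particular recommenders. We prove those statements too. The outline here is theirs, but a unimodality observation replaces their diagonal and off-diagonal estimates.

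Let $n\ge4$, let the $P_t$ be independent and uniform in their cells, and write $p=k/n$. If $1-\lambda\le\sqrt n$, their rule maximizes, over $2\le k\le n-2$,
$$V_k=\frac1{n^2}\sum_{i<k}\sum_{j>k+1}H(p-P_i,P_j-p)\,Y_iZ_j,\qquad H=\partial_x\partial_yM_\lambda=\frac{1-\lambda}4M_\lambda^{1-2\lambda}(xy)^{\lambda-1}.$$
Otherwise it maximizes the Rawls estimate $V_k=\frac1n\sum_{j=1}^{\min(k,n-k)}Y_{k+1-j}Z_{k+j}$ over $1\le k\le n-1$.

**Proposition 10 (Error of BCK's Rule).** *For each $\lambda\in[-\infty,0]$ and $\delta\in(0,1)$, this rule has error at most $7r\le\rho(n,\delta)$ with probability at least $1-\delta$, where $r=\sqrt{(1+\ln n)\ln(2n/\delta)/n}$.*

**Proof.** *Step 1: the bias is at most $2/\sqrt n$.* Consider first the kernel estimate. Since $M_\lambda$ is continuous and vanishes on the axes, and $H\ge0$, we have $M_\lambda(x,y)=\int_0^x\int_0^yH$. Hence
$$G_\lambda(p)=\int_0^p\int_0^{1-p}H(x,y)\,\mathbb P[S\le p-x]\,\mathbb P[B\ge p+y]\,dy\,dx.$$
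The mean of $V_k$ is the part of this integral where $x,y\ge1/n$. The rest is at most $2M_\lambda(1/n,1)\le2/\sqrt n$.

For the Rawls estimate, $G_{-\infty}(p)$ is the integral over $[0,\min(p,1-p)]$ of the nonincreasing function $x\mapsto\mathbb P[S\le p-x]\,\mathbb P[B\ge p+x]$. Both this integral and $\mathbb EV_k$ lie between the lower and upper Riemann sums of mesh $1/n$, so they differ by at most $1/n$. By (1) and (9),
$$0\le G_\lambda-G_{-\infty}\le(2^{-1/\lambda}-1)/2.\tag{10}$$
Here $|\lambda|\ge\sqrt n/2\ge1$, so the right-hand side is at most $1/(2|\lambda|)\le1/\sqrt n$.

*Step 2: bounded differences.* For the kernel estimate, (1) gives $H(x,y)\le\sqrt n/(4\sqrt{xy})$. Also,
$$y\,\partial_y\ln H=(1-2\lambda)\frac{y^\lambda}{x^\lambda+y^\lambda}+\lambda-1$$
is nonincreasing in $y$, so the superlevel sets of $H(x,\cdot)$ are intervals. An interval of length $\ell$ contains at most $n\ell+2$ of the points $P_j-p$. Integrating over levels gives
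$$\sum_{j>k+1}H(x,P_j-p)\le n\int_0^1H(x,y)\,dy+2\sup_{y\ge1/n}H(x,y)\le n\,\partial_xM_\lambda(x,1)+\frac n{2\sqrt x}\le\frac{3n}{2\sqrt x},$$
where the last step uses (2). As $p-P_{k-m}\ge m/n$, changing round $k-m$ moves $V_k$ by at most $3/(2\sqrt{mn})$. By symmetry, the same holds for round $k+1+m$. The squares of these bounds sum to at most $\sigma^2=9(1+\ln n)/(2n)$. This also holds for the Rawls estimate, where each round moves $V_k$ by at most $1/n$.

*Step 3: conclusion.* McDiarmid's inequality [9] states that a function of independent variables whose squared bounded differences sum to at most $\sigma^2$ deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/\sigma^2}$. So, with probability at least $1-\delta$, we have $|V_k-\mathbb EV_k|\le3r/2$ for all $k$. Every price is within $2/n$ of a candidate $k/n$, which costs at most $3/\sqrt n$ by Lemma 1. The error is therefore at most $7/\sqrt n+3r\le7r$. ∎

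This proves [1, Theorem 5]. Their explore-then-commit rule explores for $n_T=\min\{T,\lceil64T^{2/3}\ln T\rceil\}$ rounds. By (7), its regret is at most $n_T/2+n_T+1/2$, which proves [1, Theorem 8].

Their uniform rule returns the Rawls recommendation if $\lambda<-A_\varepsilon$, where $A_\varepsilon=\ln2/\ln(1+\varepsilon)\le1/\varepsilon$. Otherwise it returns the kernel recommendation at the nearest level in $\{-j\varepsilon/4:0\le j\le\lceil4A_\varepsilon/\varepsilon\rceil\}$. Including $-\infty$, at most $7/\varepsilon^2$ levels are used, and the finite ones satisfy $1-\lambda\le3/\varepsilon$. Suppose that
$$n\ge\frac{4400}{\varepsilon^2}\Big(\ln\frac{30800}{\varepsilon^4\delta}\Big)^3,$$
which their budget implies. Then $3/\varepsilon\le\sqrt n$, and the proof of Theorem 4 gives $\rho(n,\delta\varepsilon^2/7)\le\varepsilon/2$. By Proposition 10 and a union bound, all these levels have error at most $\varepsilon/2$ with probability at least $1-\delta$.

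Passing to the queried level costs at most another $\varepsilon/2$. For $\lambda<-A_\varepsilon$, this follows from (10). For the other levels, it follows because $M_\lambda$ is $1$-Lipschitz in $\lambda$ on $[0,1]^2$. Indeed, for $x,y\in(0,1]$ and $q=\frac12|\ln(x/y)|$,
$$M_\lambda(x,y)=\sqrt{xy}\,\exp\int_0^q\tanh(\lambda z)\,dz,\qquad\text{so}\qquad0\le\partial_\lambda M_\lambda\le e^{-q}q^2/2\le1.$$
This proves [1, Theorem 6].
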